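# Inexact Newton-Landweber iteration with total variation penalty for the autoconvolution equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoconvolution operator on \(L^2(0,1)\) violates the tangential cone condition on every ball, so the standard theory of iterative regularization does not apply to it. We prove that the inexact Newton-Landweber iteration with a total variation penalty nevertheless converges, at the optimal order \(\delta^{1/3}\), in two settings. With the usual data norm, suitable parameters and a capped or safeguarded inner iteration, it converges locally near every step function that does not vanish at the origin and satisfies a generic condition on its jumps. The jumps may be arbitrarily large. With an exponentially weighted data norm, and with the weight exponent and the discrepancy parameter large enough, it converges for every solution of bounded variation with \(x^\dagger(0+)>0\). In this case it starts from a constant computed from the data and takes \(O(|\log\delta|)\) Newton steps. No source condition is used.

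**Key words.** Autoconvolution, inexact Newton-Landweber iteration, total variation, tangential cone condition, global convergence

**AMS subject classifications.** 65J15, 65J20, 45G10, 65R32

## 1. Introduction

Our subject is the autoconvolution equation
\[
F(x)=y,\qquad F(x)(t):=(x*x)(t)=\int_0^t x(t-s)x(s)\,ds,\quad 0<t<1, \tag{1.1}
\]
in the real space \(L^2(0,1)\). It occurs in spectroscopy and stochastics and is a standard example of a nonlinear ill-posed problem [8]. The solution \(x^\dagger\) is to be recovered from data \(y^\delta\) with \(\|y^\delta-y\|\le\delta\).

The analysis of the Landweber iteration [10], of inexact Newton methods [9, 20] and of their versions with convex penalties [2, 12, 15] rests on the tangential cone condition
\[
\|F(v)-F(x)-F'(x)(v-x)\|\le\eta\|F(v)-F(x)\|,\qquad \eta<1, \tag{1.2}
\]
or on variants of it. Rates are usually derived under additional source and range conditions [10, 13]. For (1.1), condition (1.2) fails on every ball [1, 3]. Indeed, if \(h_j(t)=\rho\cos jt\), then \(F'(x)h_j\to0\), while the remainder \(h_j*h_j\) does not tend to zero.

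Methods designed specially for (1.1) have therefore been developed. Lavrent'ev regularization [4, 11] and local regularization [5] converge with rates for smooth positive solutions. Convergence is also known for Flemming's decomposition method [7] and for global minimizers of the residual under a total variation constraint [6]. To our knowledge, no Landweber or inexact Newton method has been shown to converge for (1.1) with discontinuous solutions and without a source condition.

Numerical evidence suggests that such a result should hold. Jin [12] applied the inexact Newton-Landweber iteration with the penalty
\[
\Theta(x)=\frac1{2\beta}\|x\|^2+|x|_{TV},\qquad\beta>0, \tag{1.3}
\]
to (1.1) with a piecewise constant solution. He noted that it performs well although (1.2) cannot be verified; see also [14]. We show that the total variation term itself supplies the missing nonlinearity condition. There are three results.

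1. The cone condition is needed only where \(\Theta(x)\le\Theta(x^\dagger)+\varepsilon\) (Theorem 3.3). This holds for general operators between Hilbert spaces with injective linearization. It requires a good initial guess and control of the growth of the residuals.

2. For (1.1) and (1.3), the required conditions hold near step functions with nonzero initial value and generic jump locations, whatever the jump heights. This gives local convergence at the rate \(\delta^{1/3}\) for suitable parameters (Theorem 4.2). The result covers the Landweber method of [15] and the capped method of [12, Remark 3.4].

3. If the data norm carries the weight \(e^{-\sigma t}\), the uncapped method converges from a constant initial guess for every \(x^\dagger\in BV\) with \(x^\dagger(0+)>0\) (Theorem 4.3). Here \(\sigma\) and the discrepancy parameter must be large, and the constant must be close to \(x^\dagger(0+)\). All three can be chosen from \(y^\delta\) and \(\delta\) alone, at the cost of a logarithmic factor in the rate (Corollary 4.4).

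The second result is not a perturbation argument: near a jump, the Taylor remainder can have the same order as the residual. The proof uses a sign property of the errors that do not increase the total variation.

Several ideas come from earlier work. The Bregman monotonicity is from [12]. Bounding the penalty by telescoping the subgradients goes back to [19]. Cone conditions on sublevel sets appear in [16] for Gauss-Newton methods, whose subproblems penalize or constrain the functional directly. The rescaling in Proposition 4.1 is of concentration-compactness type [18]. Exponential weights and constant reference elements were used for (1.1) in [4, 11], and weights are the source of global convergence in the convexification method [17].

Section 2 collects the tools. Section 3 treats the iteration for a general operator, and section 4 contains the results on (1.1).

## 2. Preliminaries

Let \(\mathcal X\) be a real Hilbert space. Let \(\Theta:\mathcal X\to(-\infty,\infty]\) be proper and lower semi-continuous, with \(\Theta-\frac1{2\beta}\|\cdot\|^2\) convex. For \(\xi\in\mathcal X\), the function \(\Theta-\langle\xi,\cdot\rangle\) has the unique minimizer \(x=\nabla\Theta^*(\xi)\), and \(\xi\in\partial\Theta(x)\). The Bregman distance satisfies
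\[
D_\xi\Theta(z,x):=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle=\Theta(z)+\Theta^*(\xi)-\langle\xi,z\rangle\ge\frac{\|z-x\|^2}{2\beta}. \tag{2.1}
\]
If also \(\tilde x=\nabla\Theta^*(\tilde\xi)\), we have the standard inequalities
\[
\|\tilde x-x\|^2\le\beta\langle\tilde\xi-\xi,\tilde x-x\rangle, \tag{2.2}
\]
\[
D_{\tilde\xi}\Theta(z,\tilde x)-D_\xi\Theta(z,x)\le\langle\tilde\xi-\xi,x-z\rangle+\frac\beta2\|\tilde\xi-\xi\|^2. \tag{2.3}
\]

For \(x\in BV:=BV(0,1)\), let \(Dx\) be its derivative and \(|x|_{TV}=|Dx|((0,1))\). We set
\[
\|x\|_{BV}:=|x(0+)|+|x|_{TV},\qquad \dot x:=x(0+)\boldsymbol\delta_0+Dx,
\]
where \(\boldsymbol\delta_a\) is the Dirac measure at \(a\).

On \(L^2(0,1)\), the total variation is the support function of the closed convex set \(\{-q':q\in H_0^1(0,1),\ |q|\le1\}\). Hence, for the penalty (1.3), \(\xi\in\partial\Theta(x)\) if and only if
\[
\xi=x/\beta-q',\qquad q\in H^1_0(0,1),\quad |q|\le1,\quad q\,Dx=|Dx|. \tag{2.4}
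\]
In that case
\[
D_\xi\Theta(z,x)=\frac1{2\beta}\|z-x\|^2+\int\big(d|Dz|-q\,dDz\big). \tag{2.5}
\]

Let \(Vh(t)=\int_0^th(s)\,ds\). For \(\sigma>0\), a function \(f\) and a measure \(\nu\) on \([0,1)\), put \(\|f\|_\sigma=\|e^{-\sigma t}f\|_{L^2(0,1)}\) and \(|\nu|_\sigma=\int e^{-\sigma t}d|\nu|\). Young's inequality gives
\[
\|\nu*f\|_\sigma\le|\nu|_\sigma\|f\|_\sigma,\qquad\|Vf\|_\sigma\le\sigma^{-1}\|f\|_\sigma. \tag{2.6}
\]
The operator in (1.1) satisfies \(F(x+h)-F(x)-F'(x)h=h*h\). For \(x,v\in BV\) it also satisfies
\[
F'(x)h=2x*h=2\dot x*Vh,\qquad F(v)-F(x)=F'\Big(\frac{x+v}2\Big)(v-x). \tag{2.7}
\]

**Lemma 2.1.** *Let \(I\) be a bounded interval of length at least \(\lambda>0\). Let \(H\) be absolutely continuous on \(I\), and let \(H'\) have total variation \(v\). Then, with an absolute constant \(C\),*
\[
\|H\|_{L^\infty(I)}^2\le C\big(\lambda^{-1}\|H\|_{L^2(I)}^2+\lambda^2v^2\big),\qquad
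\|H'\|^2_{L^2(I)}\le C\big(\lambda^{-2}\|H\|^2_{L^2(I)}+\lambda v^2\big). \tag{2.8}
\]
*In particular,*
\[
\|h\|\le C\|h\|_{BV}^{2/3}\|Vh\|^{1/3},\qquad h\in BV. \tag{2.9}
\]

*Proof.* Divide \(I\) into intervals \(I_j\) with lengths in \([\lambda,2\lambda]\), and let \(v_j\) be the variation of \(H'\) on \(I_j\). On \(I_j\), the function \(H\) is the sum of an affine function and a function bounded by \(2\lambda v_j\) whose derivative is bounded by \(v_j\). Therefore
\[
\sup_{I_j}\big(|H|+\lambda|H'|\big)\le C\big(\lambda^{-1/2}\|H\|_{L^2(I_j)}+\lambda v_j\big).
\]
Since \(\sum v_j^2\le v^2\), this gives (2.8). For (2.9), take \(H=Vh\) and \(\lambda=(\|Vh\|/\|h\|_{BV})^{2/3}\le1\). ∎

## 3. Inexact Newton-Landweber iteration

In this section \(F:\mathcal X\to\mathcal Y\) is any map between real Hilbert spaces, and \(L(x):\mathcal X\to\mathcal Y\) are bounded linear operators. The function \(\Theta\) is as at the beginning of section 2. We assume \(F(x^\dagger)=y\) and \(\Theta(x^\dagger)<\infty\). Conditions on \(F\) are imposed only on
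\[
U_\varepsilon:=\{x:\ \|x-x^\dagger\|\le\varepsilon,\ \Theta(x)\le\Theta(x^\dagger)+\varepsilon\},\qquad\varepsilon>0.
\]

**Assumption 3.1.**

(a) \(F\) and \(L\) are continuous on \(U_\varepsilon\), \(L\) is bounded there, and \(L(x^\dagger)\) is injective.

(b) There is \(0\le\eta<1\) with \(\|y-F(x)-L(x)(x^\dagger-x)\|\le\eta\|y-F(x)\|\) for \(x\in U_\varepsilon\).

(c) There is \(K\ge1\) such that, for \(x,v\in U_\varepsilon\),
\[
\|L(x)(v-x^\dagger)\|\le K\big(\|F(v)-y\|+\|F(x)-y\|\big),
\]
\[
\|F(v)-y\|\le K\big(\|L(x)(v-x^\dagger)\|+\|F(x)-y\|\big).
\]

If (1.2), with \(L\) in place of \(F'\), holds for all pairs in \(U_\varepsilon\), then (b) holds, and the triangle inequality gives (c) with \(K=4/(1-\eta)\).

### 3.1. The method with noisy data

We omit the superscript \(\delta\) on the iterates and write \(r_n=y^\delta-F(x_n)\) and \(L_n=L(x_n)\).

**Algorithm 3.1.** Fix \(0<\gamma<1\), \(\mu_0,\mu_1>0\) and \(\tau>1\).

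(i) Choose \(\xi_0\in\mathcal X\) and put \(x_0=\nabla\Theta^*(\xi_0)\).

(ii) Starting from \((\xi_{n,0},x_{n,0})=(\xi_n,x_n)\), compute
\[
s_{n,k}=r_n-L_n(x_{n,k}-x_n),\qquad
\mu_{n,k}=\min\Big\{\frac{\mu_0\|s_{n,k}\|^2}{\|L_n^*s_{n,k}\|^2},\mu_1\Big\},
\]
\[
\xi_{n,k+1}=\xi_{n,k}+\mu_{n,k}L_n^*s_{n,k},\qquad x_{n,k+1}=\nabla\Theta^*(\xi_{n,k+1}).
\]
Here \(\mu_{n,k}=\mu_1\) if \(L_n^*s_{n,k}=0\).

(iii) Let \(\bar k_n\) be the first \(k\) with \(\|s_{n,k}\|<\gamma\|r_n\|\). Choose \(1\le k_n\le\bar k_n\) and put \((\xi_{n+1},x_{n+1})=(\xi_{n,k_n},x_{n,k_n})\).

(iv) Stop at the first index \(n=n_\delta\) with \(\|r_n\|\le\tau\delta\).

The choice \(k_n=\bar k_n\) is the method of [12]. The choice \(k_n=\min\{\bar k_n,k_{\max}\}\) is its capped version, and \(k_n=1\) is the Landweber method of [15].

Fix \(R\ge1\). We call \(k_n\) *admissible* if
\[
\|s_{n,k_n}\|\le\|r_n\|\qquad\text{and}\qquad\|r_{n+1}\|\le R\min_{m\le n}\|r_m\|. \tag{3.1}
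\]
This can be tested during the computation. By construction,
\[
\|s_{n,k}\|\ge\gamma\|r_n\|,\qquad\mu_{n,k}\ge\min\{\mu_0\|L_n\|^{-2},\mu_1\}\qquad(k<\bar k_n). \tag{3.2}
\]
We use the abbreviations
\[
E_n=\sum_{k<k_n}\mu_{n,k}\|s_{n,k}\|^2,\qquad\Delta_n=D_{\xi_n}\Theta(x^\dagger,x_n).
\]
The first lemma does not use Assumption 3.1. Its part (i) is the argument of [12, Lemma 3.1].

**Lemma 3.1.** *Let \(r_n\ne0\).*

(i) *Suppose that \(\Theta(z)<\infty\), \(\|r_n-L_n(z-x_n)\|\le\vartheta\|r_n\|\) and \(c_1:=1-\vartheta/\gamma-\beta\mu_0/2>0\). Then \(\bar k_n<\infty\) and*
\[
D_{\xi_{n,k}}\Theta(z,x_{n,k})+c_1\sum_{j<k}\mu_{n,j}\|s_{n,j}\|^2\le D_{\xi_n}\Theta(z,x_n),\qquad k\le\bar k_n. \tag{3.3}
\]

(ii) *If \(\beta\mu_1\|L_n\|^2\le1\), then*
\[
\|s_{n,k}\|^2+\sum_{j<k}\frac{\|x_{n,j+1}-x_{n,j}\|^2}{\beta\mu_{n,j}}\le\|r_n\|^2,\qquad k\le\bar k_n. \tag{3.4}
\]

*Proof.* We have
\[
L_n(x_{n,j}-z)=-s_{n,j}+\big[r_n-L_n(z-x_n)\big]. \tag{3.5}
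\]
By (2.3), (3.2) and the choice of \(\mu_{n,j}\), step \(j<\bar k_n\) lowers the Bregman distance to \(z\) by at least \(c_1\mu_{n,j}\|s_{n,j}\|^2\). By (3.2) this amount is bounded away from zero, which proves (i).

For (ii), let \(d=x_{n,j+1}-x_{n,j}\). By (2.2), \(\langle s_{n,j},L_nd\rangle\ge\|d\|^2/(\beta\mu_{n,j})\). The hypothesis gives \(\|L_nd\|^2\le\|d\|^2/(\beta\mu_{n,j})\). Now expand \(\|s_{n,j+1}\|^2=\|s_{n,j}-L_nd\|^2\) and sum over \(j\). ∎

**Lemma 3.2.** *Let Assumption 3.1 hold, and suppose that*
\[
c_1:=1-\frac1\gamma\Big(\eta+\frac{1+\eta}\tau\Big)-\frac{\beta\mu_0}2>0, \tag{3.6}
\]
\[
(1+\|\xi_0\|)\sqrt{2\beta\Delta_0}+c_2\Delta_0<\varepsilon,\qquad c_2:=\frac{6K^2R}{\gamma c_1}. \tag{3.7}
\]
*If the \(k_n\) are admissible, then \(n_\delta<\infty\) and \(x_n\in U_\varepsilon\) for \(n\le n_\delta\). Moreover \(c_1E_n\le\Delta_n-\Delta_{n+1}\) for \(n<n_\delta\).*

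*Proof.* Since \(\Theta(x_0)-\Theta(x^\dagger)\le\langle\xi_0,x_0-x^\dagger\rangle\), (2.1) and (3.7) give \(x_0\in U_\varepsilon\).

Suppose that \(n<n_\delta\) and \(x_0,\dots,x_n\in U_\varepsilon\). By Assumption 3.1(b), Lemma 3.1(i) applies at the steps \(m\le n\) with \(z=x^\dagger\) and \(\vartheta=\eta+(1+\eta)/\tau<1\). Hence \(c_1E_m\le\Delta_m-\Delta_{m+1}\), and \(\|x_{n+1}-x^\dagger\|\le\sqrt{2\beta\Delta_0}<\varepsilon\).

Assume that \(\Theta(x_{n+1})>\Theta(x^\dagger)+\varepsilon\). Put
\[
t=\frac{\varepsilon}{\Theta(x_{n+1})-\Theta(x^\dagger)}\in(0,1),\qquad v=x^\dagger+t(x_{n+1}-x^\dagger).
\]
Then \(v\in U_\varepsilon\) by convexity. By (3.5) and (3.1), \(\|L_n(v-x^\dagger)\|\le2\|r_n\|\). Also \(\|F(x_m)-y\|\le2\|r_m\|\) for \(m\le n\). Assumption 3.1(c) therefore gives \(\|F(v)-y\|\le4K\|r_n\|\). A second application, together with (3.1), gives
\[
\|L_m(v-x^\dagger)\|\le6K^2R\|r_m\|,\qquad m\le n.
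\]
In view of (3.2),
\[
\langle\xi_{n+1}-\xi_0,v-x^\dagger\rangle=\sum_{m\le n}\sum_{k<k_m}\mu_{m,k}\langle s_{m,k},L_m(v-x^\dagger)\rangle\le c_2(\Delta_0-\Delta_{n+1}). \tag{3.8}
\]
It follows that
\[
\varepsilon=t\big(\Theta(x_{n+1})-\Theta(x^\dagger)\big)\le\langle\xi_{n+1},v-x^\dagger\rangle\le\|\xi_0\|\sqrt{2\beta\Delta_0}+c_2\Delta_0,
\]
which contradicts (3.7). Thus \(x_{n+1}\in U_\varepsilon\).

Finally, the sum of the \(E_n\) is bounded, while (3.2) bounds each \(E_n\) with \(n<n_\delta\) from below by a fixed multiple of \(\delta^2\). So \(n_\delta<\infty\). ∎

### 3.2. Convergence

The next proof does not need a comparison with the iteration for exact data.

**Theorem 3.3.** *Let Assumption 3.1, (3.6) and (3.7) hold, and let the \(k_n\) be admissible. Then, as \(\delta\to0\),*
\[
\|x_{n_\delta}-x^\dagger\|\to0,\qquad\Delta_{n_\delta}\to0,\qquad\Theta(x_{n_\delta})\to\Theta(x^\dagger).
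\]

*Proof.* Let \(d(\rho)\le\Delta_0\) be the supremum of \(\Delta_n\) over all admissible runs with \(\delta\le\rho\) and all \(n\le n_\delta\) with \(\|r_n\|\le\rho\). Put \(d_*=\lim_{\rho\downarrow0}d(\rho)\).

Consider any sequence of runs and indices \(N\le n_\delta\) along which \(\delta\to0\) and \(\|r_N\|\to0\). Assumption 3.1(c) with \(x=x^\dagger\) gives \(L(x^\dagger)(x_N-x^\dagger)\to0\). Since the \(x_N\) are bounded and \(L(x^\dagger)\) is injective, \(x_N\rightharpoonup x^\dagger\).

Fix \(\rho>0\). In each run far enough along the sequence, let \(m\le N\) be the first index with \(\|r_m\|\le\rho\). By (3.2) and Lemma 3.2, the total number of inner steps before index \(m\) is bounded independently of the run. The data converge, the step sizes lie in \([0,\mu_1]\), and \(F\), \(L\) and \(\nabla\Theta^*\) are continuous. Induction over the inner steps therefore shows that the elements \(\xi_m\) form a relatively compact set. Hence \(\langle\xi_m,x_N-x^\dagger\rangle\to0\).

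For \(j<N\) we have \(\|F(x_N)-y\|\le2R\|r_j\|\), so \(\|L_j(x_N-x^\dagger)\|\le4KR\|r_j\|\). As in (3.8),
\[
\langle\xi_N-\xi_m,x_N-x^\dagger\rangle\le c_2(\Delta_m-\Delta_N).
\]
Since \(\langle\xi_N,x_N-x^\dagger\rangle=\Delta_N+\Theta(x_N)-\Theta(x^\dagger)\), we obtain
\[
(1+c_2)\Delta_N+\Theta(x_N)-\Theta(x^\dagger)\le c_2d(\rho)+o(1). \tag{3.9}
\]
Weak lower semi-continuity gives \(\liminf\Theta(x_N)\ge\Theta(x^\dagger)\).

Choose the sequence so that \(\Delta_N\to d_*\), and then let \(\rho\to0\). This yields \((1+c_2)d_*\le c_2d_*\), so \(d_*=0\). The assertions now follow from (3.9) with \(N=n_\delta\) and from (2.1). ∎

## 4. De-autoconvolution

From now on \(\mathcal X=L^2(0,1)\), \(F\) is given by (1.1), \(L=F'\), and \(\Theta\) is given by (1.3).

### 4.1. Piecewise constant solutions

In this subsection \(\mathcal Y=L^2(0,1)\), without a weight. Consider a step function
\[
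\bar x=\sum_{i=0}^NJ_i\mathbf 1_{[a_i,1)},\qquad0=a_0<a_1<\dots<a_N<1,\quad J_i\neq0.
\]
We call it *coherent* if
\[
a_i+a_j=a_k+a_l\le1\quad\Longrightarrow\quad J_iJ_jJ_kJ_l>0. \tag{4.1}
\]
If the sums \(a_i+a_j\) with \(i\le j\) are distinct, (4.1) holds for all jump heights. Such locations form an open set of full measure. Positive increasing step functions are coherent for all locations.

We work on the convex sets
\[
S(\varepsilon):=\{x:\ \|x-\bar x\|\le\varepsilon,\ |x|_{TV}\le|\bar x|_{TV}+\varepsilon\}.
\]

**Proposition 4.1.** *Let \(\bar x\) be coherent. There are \(\varepsilon_0>0\), \(K_0\ge1\) and \(\eta<1\) such that, for all \(x\in S(\varepsilon_0)\) and all \(z\) with \(\|z-\bar x\|_{BV}\le\varepsilon_0\),*
\[
K_0^{-1}\|Vh\|\le\|F'(x)h\|\le K_0\|Vh\|\qquad(h\in L^2(0,1)), \tag{4.2}
\]
\[
\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|. \tag{4.3}
\]

*Proof.* *Step 1: the bounds (4.2).* Let \(a=a_1/2\), or \(a=1/2\) if \(N=0\). Let \(x_n\in S(\varepsilon_n)\) with \(\varepsilon_n\to0\). Lower semi-continuity of the variation on \((a,1)\) gives \(|Dx_n|((0,a])\to0\). Consequently \(x_n(0+)\to J_0\).

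Fix \(\sigma\) with \(e^{-\sigma a}|\bar x|_{TV}<|J_0|/2\). For small \(\varepsilon_0\) we then have \(|\dot x-J_0\boldsymbol\delta_0|_\sigma\le|J_0|/2\) on \(S(\varepsilon_0)\). By (2.6),
\[
\|\dot x*g\|\ge\kappa\|g\|,\qquad\kappa:=e^{-\sigma}|J_0|/2, \tag{4.4}
\]
for \(x\in S(\varepsilon_0)\) and \(g\in L^2(0,1)\). Since \(S(\varepsilon_0)\) is bounded in \(BV\), (4.2) follows from (2.7).

*Step 2: reduction and rescaling.* Let \(h=x-z\). Since \(F(x)-F(z)=(x+z)*h\) and \(h*h=(x-z)*h\),
\[
\|F(x)-F(z)\|^2-\|h*h\|^2=4\langle x*h,z*h\rangle.
\]
Also \(\|F(x)-F(z)\|\le K_0\|Vh\|\), by (2.7) and (4.2). So it suffices to prove, for small \(\varepsilon_0\), that
\[
\langle x*h,z*h\rangle\ge\tfrac12\kappa^2\|Vh\|^2. \tag{4.5}
\]

Suppose that (4.5) fails along sequences \(x_n\in S(\varepsilon_n)\), \(\varepsilon_n\to0\), and \(z_n\to\bar x\) in \(BV\). We drop the index \(n\) and pass to subsequences freely. Put
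\[
\ell=\|Vh\|^{2/3}\to0,\qquad I=(0,1/\ell),\qquad b_i=a_i/\ell.
\]
Define \(H(u)=\ell^{-1}(Vh)(\ell u)\) on \(I\), and \(H=0\) elsewhere. Let \(\alpha\) and \(\zeta\) be the images of \(\dot x\) and \(\dot z\) under \(t\mapsto t/\ell\). Then \(\|H\|_{L^2(\mathbb R)}=1\), and \(H''=\alpha-\zeta\) in \(I\). Moreover \(\zeta-\sum_iJ_i\boldsymbol\delta_{b_i}\to0\) in total variation. The failure of (4.5) reads
\[
\langle\alpha*H,\zeta*H\rangle_{L^2(I)}<\tfrac12\kappa^2. \tag{4.6}
\]

*Step 3: the profiles at the jumps have a sign.* Let \(i\ge1\). By (2.8), \(H\) is bounded in \(H^1(I)\). We may therefore assume that \(H(b_i+\cdot)\to J_if_i\) in \(L^2_{\rm loc}(\mathbb R)\), with \(f_i\in L^2(\mathbb R)\). We may also assume that \(\alpha(b_i+\cdot)\to J_i\nu_i\) vaguely, with \(\nu_i\) a finite signed measure. Then
\[
f_i''=\nu_i-\boldsymbol\delta_0 .
\]
Test this equation with \(\varphi(u/\lambda)\), where \(\varphi\in C_c^\infty(\mathbb R)\) and \(\varphi(0)=1\). The left side is \(O(\lambda^{-3/2})\), so letting \(\lambda\to\infty\) gives \(\nu_i(\mathbb R)=1\). On the other hand,
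\[
\sum_{i\ge1}|J_i|\,|\nu_i|(\mathbb R)\le\liminf|x|_{TV}\le\limsup|x|_{TV}\le\sum_{i\ge1}|J_i|. \tag{4.7}
\]
Thus equality holds throughout (4.7), and each \(\nu_i\) is a probability measure.

It follows that \(f_i\) is convex on both half-lines. A convex square integrable function on a half-line is nonnegative. Hence
\[
f_i\ge0,\qquad\nu_i\ge0. \tag{4.8}
\]

*Step 4: the remainder varies slowly.* Choose \(\varrho\to\infty\) so slowly that \(\varrho\ell\to0\) and \(\mathbf 1_{(-\varrho,\varrho)}H(b_i+\cdot)\to J_if_i\) in \(L^2(\mathbb R)\) for all \(i\ge1\). Put
\[
W_i=(b_i-\varrho,b_i+\varrho),\qquad\Omega=I\setminus\bigcup_{i\ge1}W_i,\qquad G=\mathbf 1_\Omega H.
\]
Then, in \(L^2(\mathbb R)\),
\[
H=G+\sum_{j\ge1}J_jf_j(\cdot-b_j)+o(1),\qquad\|G\|^2+\sum_{j\ge1}J_j^2\|f_j\|^2\to1. \tag{4.9}
\]

Equality in (4.7) has two consequences. First, \(|\alpha|(\Omega)\to0\), and so \(|H''|(\Omega)\to0\). Second, the measures \(\alpha|_{W_i}\), translated by \(-b_i\), are tight and converge narrowly to \(J_i\nu_i\).

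The set \(\Omega\) consists of \(N+1\) intervals whose lengths tend to infinity. Apply (2.8) on them with \(\lambda\) fixed, pass to the limit, and then let \(\lambda\to\infty\). This gives \(\|G\|_\infty\to0\) and \(\|H'\|_{L^2(\Omega)}\to0\). Therefore, locally uniformly in \(u\),
\[
\|G(\cdot-u)-G\|\le|u|\,\|H'\|_{L^2(\Omega)}+2(N+1)|u|^{1/2}\|G\|_\infty\to0. \tag{4.10}
\]

*Step 5: conclusion.* Put \(\nu_0=\boldsymbol\delta_0\) and \(P=\sum_{i\ge0}J_iG(\cdot-b_i)\). By Step 1, \(\alpha(\{0\})\to J_0\). From (4.9), (4.10), tightness and the continuity of translations in \(L^2(\mathbb R)\), we obtain
\[
\alpha*H=P+\sum_{i\ge0,\,j\ge1}J_iJ_j(\nu_i*f_j)(\cdot-b_i-b_j)+o(1),
\]
\[
\zeta*H=P+\sum_{k\ge0,\,l\ge1}J_kJ_l\,f_l(\cdot-b_k-b_l)+o(1).
\]
We take the inner product of these expressions in \(L^2(I)\).

By (4.4) for \(\bar x\), rescaled, \(\|P\|_{L^2(I)}\ge\kappa\|G\|\). The function \(P\) is bounded in \(L^2\) and tends to zero uniformly. Hence its inner products with the two sums tend to zero.

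The product of the terms \((i,j)\) and \((k,l)\) tends to zero unless \(a_i+a_j=a_k+a_l\le1\). In that case it is nonnegative, by (4.1) and (4.8). Keeping only the terms with \(i=k=0\) and \(j=l\), and using \(\kappa\le|J_0|\), we find
\[
\langle\alpha*H,\zeta*H\rangle_{L^2(I)}\ge\kappa^2\|G\|^2+J_0^2\sum_{j\ge1}J_j^2\|f_j\|^2+o(1)\ge\kappa^2+o(1).
\]
This contradicts (4.6). ∎

**Remark 4.1.** Coherence cannot be omitted from Proposition 4.1. Let \(\bar x=1+2\cdot\mathbf 1_{[2/5,4/5)}\). For small \(\ell>0\), put \(\nu=\frac12(\boldsymbol\delta_{-\ell}+\boldsymbol\delta_\ell)\) and \(f(t)=\frac12(\ell-|t|)_+\). Define \(x\) by
\[
\dot x=\boldsymbol\delta_0+2\nu*\boldsymbol\delta_{2/5}-2\nu*\nu*\boldsymbol\delta_{4/5}.
\]
Then \(|x|_{TV}=|\bar x|_{TV}\), and \(h=x-\bar x\to0\) in \(L^2\) as \(\ell\to0\). On \((0,1)\),
\[
F(x)-F(\bar x)=4f(\cdot-\tfrac25),\qquad h*h=4(\nu*f-f)(\cdot-\tfrac45).
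\]
These two functions have the same norm, so (4.3) fails for every \(\eta<1\).

By (2.4), \(\partial\Theta(\bar x)\) is nonempty for every step function \(\bar x\).

**Theorem 4.2.** *Let \(\bar x\) be coherent, let \(\bar\xi\in\partial\Theta(\bar x)\), and let \(\eta\) be given by Proposition 4.1. Suppose that (3.6) holds and that \(4\beta\mu_1\|\bar x\|^2<1\). Fix \(R\ge1\) and \(k_{\max}\ge1\). Then there are \(\rho,C>0\) such that the following statements hold whenever*
\[
\|x^\dagger-\bar x\|_{BV}\le\rho\qquad\text{and}\qquad\|\xi_0-\bar\xi\|\le\rho.
\]

(i) *After any admissible steps, every \(k_n\le\min\{\bar k_n,k_{\max}\}\) is admissible. In particular, the Landweber method and the capped method satisfy (3.1) at every step.*

(ii) *For any admissible choice of the \(k_n\), Algorithm 3.1 terminates, and*
\[
\|x_{n_\delta}-x^\dagger\|\le C\delta^{1/3}.
\]
*Moreover \(|x_{n_\delta}|_{TV}\to|x^\dagger|_{TV}\) and \(\Delta_{n_\delta}\to0\) as \(\delta\to0\).*

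*Proof.* For \(x\in U_\varepsilon\) we have \(|x|_{TV}\le|x^\dagger|_{TV}+\varepsilon+\varepsilon\|x^\dagger\|/\beta\). Also \(\|F'(x)\|\le2\|x\|\). So we can fix \(\varepsilon>0\) such that, whenever \(\rho\le\varepsilon\), we have \(U_\varepsilon\subset S(\varepsilon_0)\) and \(\beta\mu_1\|F'(x)\|^2\le1\) on \(U_\varepsilon\).

By (2.7) and (4.2),
\[
K_0^{-1}\|V(v-x^\dagger)\|\le\|F(v)-y\|\le K_0\|V(v-x^\dagger)\|,\qquad v\in U_\varepsilon. \tag{4.11}
\]
Together with Proposition 4.1, this verifies Assumption 3.1 with \(K=K_0^2\).

By (2.1), \(\Delta_0\) is a continuous function of \((x^\dagger,\xi_0)\in BV\times L^2\), and it vanishes at \((\bar x,\bar\xi)\). Hence (3.7) holds for small \(\rho\). Lemma 3.2 and Theorem 3.3 give termination and the two limits. The rate follows from (4.11), (2.9) and \(\|F(x_{n_\delta})-y\|\le(\tau+1)\delta\).

To prove (i), let \(k\le\bar k_n\) and \(d=x_{n,k}-x_n\). By (3.4), \(\|s_{n,k}\|\le\|r_n\|\) and
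\[
\|d\|^2\le k\beta\mu_1\big(\|r_n\|^2-\|s_{n,k}\|^2\big)\le2k\beta\mu_1\|r_n\|\big(\|r_n\|-\|s_{n,k}\|\big).
\]
If \(2k\beta\mu_1\|r_n\|\le1\), it follows that
\[
\|y^\delta-F(x_{n,k})\|=\|s_{n,k}-d*d\|\le\|s_{n,k}\|+\|d\|^2\le\|r_n\|,
\]
so \(k\) is admissible. For \(n<n_\delta\) we have
\[
\|r_n\|\le\frac\tau{\tau-1}\|F(x_n)-y\|\le C\sqrt{\Delta_0}.
\]
Thus the condition holds for all \(k\le k_{\max}\) once \(\rho\) is small. ∎

**Remark 4.2.** The cap is not needed if one monitors the residual. One may take \(k_n=\bar k_n\) whenever this passes the test (3.1), and otherwise return to the last inner iterate that does.

### 4.2. Solutions of bounded variation

We now equip \(\mathcal Y\) with the equivalent norm \(\|\cdot\|_\sigma\). The space \(\mathcal X\) and the penalty are unchanged. The adjoint becomes
\[
[F'(x)^*w](s)=2\int_s^1e^{-2\sigma t}w(t)x(t-s)\,dt,
\]
and the data still satisfy \(\|y^\delta-y\|_\sigma\le\delta\).

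The weight does not restore (1.2) on any ball, as the example in section 1 shows. It makes the nonlinearity small only for functions with little variation near \(t=0\). The main task is to show that the iterates keep this property, although \(\Delta_0\) is not small.

**Theorem 4.3.** *Let \(\beta>0\), \(0<\gamma<1\), \(0<\mu_0<2/\beta\), \(\mu_1>0\) and \(M>1\). There are \(\varepsilon\in(0,\frac12)\) and \(C>0\), depending only on these numbers, such that for every \(b\in(0,1)\) there is \(\sigma_0\) with the following property.*

*Let \(\sigma\ge\sigma_0\) and \(\tau\ge1/\varepsilon\). Suppose that*
\[
x^\dagger(0+)\ge1/M,\qquad\|x^\dagger\|_{BV}\le M,\qquad|Dx^\dagger|((0,b])\le\varepsilon. \tag{4.12}
\]
*Let \(\xi_0\equiv c_0/\beta\), where \(c_0\) is a constant with \(|c_0-x^\dagger(0+)|\le\varepsilon\). Then Algorithm 3.1 with \(k_n=\bar k_n\) is well defined, and*
\[
\|r_{n+1}\|_\sigma\le\frac{1+\gamma}2\|r_n\|_\sigma\quad(n<n_\delta),\qquad\|x_n\|_{BV}\le C\quad(n\le n_\delta),
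\]
\[
n_\delta\le C(1+|\log\delta|),\qquad\|x_{n_\delta}-x^\dagger\|\le C(e^\sigma\tau\delta)^{1/3}.
\]

Every \(x^\dagger\in BV\) with \(x^\dagger(0+)>0\) satisfies (4.12) for some \(M\) and \(b\), because \(|Dx^\dagger|((0,b])\to0\) as \(b\to0\).

*Proof.* Constants \(C\) depend only on \(\beta,\gamma,\mu_0,\mu_1,M\). Constants \(C_b\) may also depend on \(b\). We write \(o(1)\) for bounds that tend to zero as \(\sigma\to\infty\) with \(b\) fixed, uniformly in all other quantities. We take \(\varepsilon\) small, and then \(\sigma_0\) so large that each of the finitely many terms \(o(1)\) is at most \(\varepsilon\).

*Step 1: a measure of nonlinearity.* Put
\[
c=x^\dagger(0+),\qquad A=2cV,\qquad\omega(x)=c^{-1}|\dot x-c\boldsymbol\delta_0|_\sigma.
\]
By (2.6) and (2.7),
\[
\|F'(x)h-Ah\|_\sigma\le\omega(x)\|Ah\|_\sigma. \tag{4.13}
\]
The Taylor remainder equals \(\frac12(F'(v)-F'(x))(v-x)\). Hence, if \(\omega(x),\omega(v)\le\frac12\),
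\[
\tfrac12\|A(v-x)\|_\sigma\le\|F(v)-F(x)\|_\sigma\le2\|A(v-x)\|_\sigma, \tag{4.14}
\]
\[
\|F(v)-F(x)-F'(x)(v-x)\|_\sigma\le\big(\omega(x)+\omega(v)\big)\|F(v)-F(x)\|_\sigma. \tag{4.15}
\]

Fix \(0<\theta\le(1-\gamma)/8\) with \(1-2\theta/\gamma-\beta\mu_0/2>0\). Let \(z(t)=x^\dagger(\min\{t,b\})\), where \(x^\dagger\) is taken right continuous. Since \(x_0\equiv c_0\), (4.12) gives
\[
\omega(x^\dagger),\ \omega(z),\ \omega(x_0)\le C\varepsilon\le\theta,\qquad\Delta_0\le C,\qquad D_{\xi_0}\Theta(z,x_0)\le C\varepsilon. \tag{4.16}
\]

Write \(\omega_m=\omega(x_m)\). We prove by induction that \(\omega_m\le\theta\) for all \(m\le n_\delta\). Assume that \(n<n_\delta\) and \(\omega_0,\dots,\omega_n\le\theta\).

*Step 2: global estimates.* For \(m<n\), (4.15) gives
\[
\|r_{m+1}\|_\sigma\le\gamma\|r_m\|_\sigma+2\theta\big(\|r_m\|_\sigma+\|r_{m+1}\|_\sigma\big).
\]
By the choice of \(\theta\),
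\[
\|r_{m+1}\|_\sigma\le\frac{1+\gamma}2\|r_m\|_\sigma. \tag{4.17}
\]

Now let \(m\le n\), so that \(\delta\le\varepsilon\|r_m\|_\sigma\). If \(v\in\{x^\dagger,z\}\) satisfies \(\|F(v)-y^\delta\|_\sigma\le2\varepsilon\|r_m\|_\sigma\), then (4.15) and (4.16) give
\[
\|r_m-L_m(v-x_m)\|_\sigma\le(\omega_m+C\varepsilon)\|r_m\|_\sigma\le2\theta\|r_m\|_\sigma. \tag{4.18}
\]
This applies to \(v=x^\dagger\). By Lemma 3.1(i), \(x_{n+1}\) is well defined. With \(e_{m,k}=x_{m,k}-x^\dagger\), we also get
\[
\sum_{m\le n}E_m\le C,\qquad\|e_{m,k}\|\le C. \tag{4.19}
\]

As operators from \(\mathcal X\) to \(\mathcal Y\), \(\|L_m\|\le2\|A\|\le4M/\sigma\). So (3.4) holds for large \(\sigma\), and \(\|s_{m,k}\|_\sigma\le\|r_m\|_\sigma\). By (2.2),
\[
\|A(x_{m,k+1}-x_{m,k})\|_\sigma\le o(1)\|r_m\|_\sigma .
\]
Combining these facts with (3.5), (4.13) and (4.18), we obtain, for \(k<k_m\),
\[
\|Ae_{m,k+1}\|_\sigma\le4\|r_m\|_\sigma,\qquad\|s_{m,k}+Ae_{m,k+1}\|_\sigma\le C(\omega_m+\varepsilon)\|r_m\|_\sigma. \tag{4.20}
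\]

Put \(x=x_{n+1}\) and \(e=x-x^\dagger\). By (4.17) and (4.20),
\[
\|Ae\|_\sigma\le4\|r_m\|_\sigma\qquad\text{for all }m\le n. \tag{4.21}
\]
As in (3.8), this gives \(\langle\xi_{n+1}-\xi_0,e\rangle\le C\sum_{m\le n}E_m\le C\). Hence \(\Theta(x)\le\Theta(x^\dagger)+\langle\xi_{n+1},e\rangle\le C\), and
\[
\|x\|_{BV}\le C. \tag{4.22}
\]

*Step 3: a causal cut-off.* Let \(a=b/4\). Choose a smooth nonincreasing function \(\chi\) with \(\chi=1\) on \([0,a]\) and \(\chi=0\) on \([2a,1]\). For \(u\in BV\), define
\[
Tu=\chi u-V(\chi'u),\qquad\text{so that}\qquad D(Tu)=\chi\,Du.
\]
Integration by parts gives
\[
V(\chi'u)=\chi'Vu-V(\chi''Vu),\qquad VTu=\chi Vu-2V(\chi'Vu)+V^2(\chi''Vu).
\]
The derivatives of \(\chi\) vanish outside \([0,2a]\). Using (2.6) and (4.13), we conclude that
\[
\|V(\chi'u)\|\le C_be^{2\sigma a}\|Au\|_\sigma, \tag{4.23}
\]
\[
\|L_mTu-\chi Au\|_\sigma\le\omega_m\|\chi Au\|_\sigma+o(1)\|Au\|_\sigma. \tag{4.24}
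\]

Put \(S_n=\varepsilon+\sum_{m\le n}\omega_m^2E_m\). Steps 4 and 5 prove the local estimate
\[
\sum_{m\le n}\sum_{k<k_m}\mu_{m,k}\|\chi s_{m,k}\|_\sigma^2\le CS_n. \tag{4.25}
\]

*Step 4: the early iterations.* Let \(n_1\) be the first \(m\le n\) with \(\|r_m\|_\sigma\le e^{-3\sigma a}\). If there is none, put \(n_1=n+1\).

Since \(F(z)=y\) on \((0,b)\), we have
\[
\|F(z)-y\|_\sigma\le2M^2e^{-4\sigma a}\le\varepsilon\|r_m\|_\sigma\qquad(m<n_1).
\]
So (4.18) holds with \(v=z\) for \(m<n_1\). Lemma 3.1(i) and (4.16) give
\[
\sum_{m<n_1}E_m+D_{\xi_{n_1}}\Theta(z,x_{n_1})\le C\varepsilon. \tag{4.26}
\]
This bounds the part of (4.25) with \(m<n_1\).

*Step 5: the later iterations.* Suppose that \(n_1\le n\). Write \(\xi_{m,k}=x_{m,k}/\beta-q_{m,k}'\) as in (2.4). Define the localized Bregman distance
\[
B_{m,k}=\frac1{2\beta}\int\chi\,e_{m,k}^2\,dt+\int\chi\,\big(d|Dx^\dagger|-q_{m,k}\,dDx^\dagger\big)\ge0.
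\]
Since \(z=x^\dagger\) on \((0,b)\), (2.5) and (4.26) give \(B_{n_1,0}\le C\varepsilon\).

Fix \(n_1\le m\le n\) and \(k<k_m\). Abbreviate
\[
s=s_{m,k},\qquad u=e_{m,k+1},\qquad w=Au,\qquad d_{m,k}=x_{m,k+1}-x_{m,k}.
\]
By (2.4), the measure \((q_{m,k+1}-q_{m,k})Dx_{m,k+1}\) is nonnegative. Therefore
\[
\begin{aligned}
B_{m,k+1}-B_{m,k}&\le\beta^{-1}\langle d_{m,k},\chi u\rangle+\int\chi\,(q_{m,k+1}-q_{m,k})\,dDu\\
&=\beta^{-1}\langle d_{m,k},\chi u\rangle+\langle\xi_{m,k+1}-\xi_{m,k}-\beta^{-1}d_{m,k},\,Tu\rangle\\
&=\mu_{m,k}\langle s,L_mTu\rangle_\sigma+\beta^{-1}\langle d_{m,k},V(\chi'u)\rangle.
\end{aligned} \tag{4.27}
\]

For the first term we use (4.20), (4.24), \(\chi^2\le\chi\) and \(\gamma\|r_m\|_\sigma\le\|s\|_\sigma\le\|r_m\|_\sigma\). They give
\[
\begin{aligned}
\langle s,L_mTu\rangle_\sigma&\le-\|\chi w\|_\sigma^2+C(\omega_m+\varepsilon)\|s\|_\sigma\|\chi w\|_\sigma+C\varepsilon\|s\|_\sigma^2\\
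&\le-\tfrac12\|\chi w\|_\sigma^2+C(\omega_m^2+\varepsilon)\|s\|_\sigma^2\\
&\le-\tfrac14\|\chi s\|_\sigma^2+C(\omega_m^2+\varepsilon)\|s\|_\sigma^2.
\end{aligned}
\]

For the second term, (3.2), (3.4) and (4.19) show that each inner path has bounded length:
\[
\sum_{k<k_m}\|d_{m,k}\|\le\Big(\sum_{k<k_m}\mu_{m,k}\Big)^{1/2}\sqrt\beta\,\|r_m\|_\sigma\le\gamma^{-1}\sqrt{\beta E_m}\le C.
\]
By (4.23), (4.20) and (4.17), the sum of all the second terms is therefore at most
\[
C_be^{2\sigma a}\sum_{m=n_1}^n\|r_m\|_\sigma\le C_be^{-\sigma a}=o(1).
\]
Summing (4.27) over \(k\) and \(m\), and using (4.19) and \(B_{n,k_n}\ge0\), completes the proof of (4.25).

*Step 6: the variation of \(x_{n+1}\) near zero.* By (2.4), (4.12) and \(\xi_0=x_0/\beta\),
\[
\int\chi\,d|Dx|\le\varepsilon+\langle\xi_{n+1}-\xi_0,Te\rangle-\beta^{-1}\langle x-x_0,\chi e\rangle+\beta^{-1}\langle x-x_0,V(\chi'e)\rangle. \tag{4.28}
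\]
We estimate the three inner products in turn.

By (4.21), (4.24) and (3.2),
\[
\langle s_{m,k},L_mTe\rangle_\sigma\le C\|\chi s_{m,k}\|_\sigma\|s_{m,k}\|_\sigma+C(\omega_m+\varepsilon)\|s_{m,k}\|_\sigma^2.
\]
Multiply by \(\mu_{m,k}\) and sum. The Cauchy-Schwarz inequality, (4.19) and (4.25) give \(\langle\xi_{n+1}-\xi_0,Te\rangle\le C\sqrt{S_n}\).

On the support of \(\chi\) we have \(-(x-x_0)e\le\frac14(x^\dagger-c_0)^2\le\varepsilon^2\). This bounds the second term.

For the third term, suppose first that \(n_1=n+1\). Then \(\|x-x_0\|\le C\sqrt\varepsilon\) by (4.26) and (4.16), and \(\|V(\chi'e)\|\le\|e\|_\infty\le C\) by (4.22). If instead \(n_1\le n\), then \(\|x-x_0\|\le C\), and \(\|V(\chi'e)\|\le C_be^{-\sigma a}\) by (4.21) and (4.23). In both cases the term is at most \(C\sqrt\varepsilon\).

Altogether,
\[
|Dx|_\sigma\le\int\chi\,d|Dx|+e^{-\sigma a}|x|_{TV}\le C\sqrt{S_n}. \tag{4.29}
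\]

It remains to control \(x(0+)\). With \(\iota(t)=t\), we have \(Vu=\dot u*\iota\) for \(u\in BV\). By (4.21), (4.14) and (4.16),
\[
\|Ve\|_\sigma\le C\|r_0\|_\sigma\le C\|F(x_0)-y\|_\sigma\le C\varepsilon\|\iota\|_\sigma. \tag{4.30}
\]
Since \(e(0+)\iota=Ve-De*\iota\), it follows that
\[
|e(0+)|\le C\varepsilon+|Dx|_\sigma+|Dx^\dagger|_\sigma\le C\sqrt{S_n}.
\]
Together with (4.29), this proves
\[
\omega_{n+1}^2\le C_*S_n, \tag{4.31}
\]
where \(C_*\) depends only on \(\beta,\gamma,\mu_0,\mu_1,M\).

*Step 7: closing the induction.* The same argument gives (4.31) at all earlier indices. By (4.16), we may also assume \(\omega_0^2\le C_*S_{-1}\), where \(S_{-1}:=\varepsilon\). Hence \(S_m\le(1+C_*E_m)S_{m-1}\) for \(0\le m\le n\). By (4.19),
\[
\omega_{n+1}^2\le C_*\varepsilon\exp\Big(C_*\sum_{m\le n}E_m\Big)\le C\varepsilon.
\]
We fix \(\varepsilon\) so that the right side is at most \(\theta^2\). This choice does not depend on \(b\), and the induction is complete.

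Thus (4.17) and (4.22) hold up to the stopping index. If \(n_\delta>0\), then \(\|r_0\|_\sigma\le C\) by (4.30), and (4.17) gives the bound on \(n_\delta\). Finally, (4.14) yields
\[
\|V(x_{n_\delta}-x^\dagger)\|\le Ce^\sigma\|F(x_{n_\delta})-y\|_\sigma\le Ce^\sigma\tau\delta,
\]
and (2.9) gives the error estimate. ∎

Because \(C\) does not depend on \(\sigma\) or \(\tau\), these parameters can be chosen without knowledge of \(M\) and \(b\).

**Corollary 4.4.** *Let \(\beta,\gamma,\mu_0,\mu_1\) be as in Theorem 4.3, and let \(\iota(t)=t\). Run Algorithm 3.1 in the norm \(\|\cdot\|_\sigma\) with \(k_n=\bar k_n\) and*
\[
\tau=e^\sigma=|\log\delta|,\qquad\xi_0\equiv\frac{c_0}\beta,\qquad c_0=\frac{\max\{\langle y^\delta,\iota\rangle_\sigma,0\}^{1/2}}{\|\iota\|_\sigma}.
\]
*Then, for every \(x^\dagger\in BV\) with \(x^\dagger(0+)>0\), the method is well defined for all sufficiently small \(\delta\), and*
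\[
n_\delta=O(|\log\delta|),\qquad\|x_{n_\delta}-x^\dagger\|=O\big(\delta^{1/3}|\log\delta|^{2/3}\big).
\]
*If instead \(\sigma\) and \(\tau\) are fixed and large enough, depending on \(x^\dagger\), the same formula for \(c_0\) gives the rate \(O(\delta^{1/3})\).*

*Proof.* Choose \(M\), then \(\varepsilon\), and then \(b\), so that (4.12) holds. Let \(c=x^\dagger(0+)\). Since \(y=\dot x^\dagger*\dot x^\dagger*\iota\) and \(\|\iota\|_\sigma\ge e^{-\sigma}/\sqrt3\),
\[
|c_0^2-c^2|\le2c|Dx^\dagger|_\sigma+|Dx^\dagger|_\sigma^2+\sqrt3\,e^\sigma\delta.
\]
By dominated convergence, \(|Dx^\dagger|_\sigma\to0\) as \(\sigma\to\infty\). In both cases, therefore, the hypotheses of Theorem 4.3 hold for small \(\delta\). ∎

If \(x^\dagger(0+)<0\), the corollary applies to the solution \(-x^\dagger\).

**Remark 4.3.** No method can improve the order \(\delta^{1/3}\) uniformly over the solutions allowed in Theorem 4.2 or in (4.12). To see this, let
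\[
h=\tfrac\rho4\big(\mathbf 1_{[t_0-\ell,t_0)}-\mathbf 1_{[t_0,t_0+\ell)}\big),\qquad\text{so that}\quad\|h\|_{BV}=\rho.
\]
For Theorem 4.2, take \(v=\bar x\) and \(t_0=\frac12\). For (4.12), take \(v\equiv1\), \(\rho=M-1\) and \(t_0\in(b,1)\). For small \(\ell\), both \(v\) and \(v+h\) are allowed solutions.

By (2.7), \(\|F(v+h)-F(v)\|\le C\ell^{3/2}\), whereas \(\|h\|=\frac\rho4\sqrt{2\ell}\). Choose \(\ell\) with \(C\ell^{3/2}=\delta\). The data \(y^\delta=F(v)\) are then compatible with both solutions, so any reconstruction has error at least a constant times \(\delta^{1/3}\) for one of them.

**Remark 4.4.** The logarithmic bound concerns the Newton steps. For the total number of inner steps, our proofs give only \(O(\delta^{-2})\). We also do not prove convergence of the unweighted method from a constant initial guess for general step functions, which is the exact setting of the experiment in [12]. Theorem 4.2 keeps the unweighted norm and is local, while Theorem 4.3 keeps the constant initial guess and uses the weight.
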